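# A NOTE ON THE LOWEST PEAK OF A UNIMODAL DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This note asks how well the plug-in estimate of a unimodal density $f$ can behave at its peak. Wegman [13] takes a guess $M_n$ at the mode $M$ and uses Robertson's [10] maximum likelihood estimate with mode $M_n$. For continuous $f$ and strongly consistent $M_n$, he proves almost sure uniform convergence outside any neighborhood of $M$. Since $M_n$ is left free, one may hope that a good choice makes this exceptional neighborhood harmless. We shall determine what the best choice achieves.

Bickel and Fan [4] give limit theory away from the mode, and Birgé [5] bounds the $L_1$ risk. For smooth decreasing densities, Durot, Kulikov and Lopuhaä [7] show that the uniform error away from the endpoints has order $(n^{-1}\log n)^{1/3}$. At a fixed mode the estimate is inconsistent; see Woodroofe and Sun [14] and Balabdaoui et al. [2]. This does not limit a statistician who selects the mode after seeing the sample, and we know of no earlier sharp bound on the peak that covers every such selection.

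Write $b=f(M)=\sup f<\infty$. Our main examples satisfy, for some $K,\alpha>0$,

$$b-f(x)\sim K|x-M|^\alpha\qquad(x\to M).\tag{1.1}$$

Section 4 gives a limit law, with exact constants, for the attainable locations and heights of the peak. When $\alpha=2$, as for the normal density, the usual rates for estimating $M$ and $b$ are $n^{-1/5}$ and $n^{-2/5}$. No choice of $M_n$, even one using knowledge of $f$, gives both. The first forces the peak to be too high by order $n^{-2/5}(\log n)^{1/2}$. The second forces it to be misplaced by order $(n^{-1}\log n)^{1/5}$. Both orders are attained.

Section 5 treats Wegman's uniform convergence. Suppose $f$ satisfies (1.1) and is Hölder continuous of order $\alpha\le1$. Then the best almost sure rate on the whole line, over all choices of the mode, is exactly

$$(n^{-1}\log n\,\log\log n)^{\alpha/(2\alpha+1)}.$$

If a shrinking interval about $M$ is excepted, the factor $\log\log n$ can be dropped.

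Both results come from one observation. Apart from the case where $m$ is a sample point, the estimate with mode $m$ has height at most $c$ exactly when $m$ is a point of increase of $cx-F_n(x)$, where $F_n$ is the empirical distribution function. Brownian motion has no points of increase (Dvoretzky, Erdős and Kakutani [8]), and a symmetric random walk of $n$ steps has one with probability of order $1/\log n$ (Peres [9]). Section 3 proves an exact version for a Poisson process with small drift. It borrows Bertoin's [3] description of points of increase by a random covering, and the classical renewal equation for the infinite-server queue [11].

Throughout, $\lambda$ is Lebesgue measure, $P$ is the distribution with density $f$, and $P_n$ is the empirical measure. The letter $I$ denotes a compact interval of positive length.

**2. The estimate and its height.** Let $y_1<\dots<y_n$ be the ordered sample and let $y_1<m<y_n$. Spread the mass $1/n$ of each observation uniformly toward $m$, as far as the next observation or $m$, whichever comes first. An observation at $m$ is assigned to either adjacent interval. The resulting distribution function $G$ satisfies $|G-F_n|\le1/n$.

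Wegman's estimate $\hat f_{n,m}$ is the conditional expectation of $G'$, in the sense of Brunk [6], given the lattice of intervals containing $m$. On $(m,\infty)$ it is the slope of the least concave majorant of $G|_{[m,\infty)}$, so

$$\hat f_{n,m}(x)=\inf_{m\le s<x}\ \sup_{t\ge x}\frac{G(t)-G(s)}{t-s}\qquad(x>m).\tag{2.1}$$

The mirror image holds for $x<m$. At $m$ the estimate takes the larger of its one-sided limits, which we denote by $H_n(m)$.

DEFINITION 2.1. For real $m$ and $a\ge0$, let

$$H_n(m;a)=\sup_{I\ni m}\frac{P_n(I)-a}{\lambda(I)},\qquad H(m)=\sup_{I\ni m}\frac{P(I)}{\lambda(I)}.$$

By (2.1), $H_n(m)$ is the largest average of $G'$ over an interval containing $m$. Hence

$$H_n(m;2/n)\le H_n(m)\le H_n(m;0),\tag{2.2}$$

with equality on the right unless $m$ is an observation. As a maximum of finitely many ratios, $H_n(\cdot\,;0)$ is a continuous map into $(0,\infty]$. It is infinite exactly at the observations.

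The number $H(m)$ is the height of the plateau in Wegman's Theorem 3.1, which describes the limit under a wrong mode. For $m\ne M$, unimodality shows that $H(m)\ge f(m)$, and that the supremum is attained by an interval which contains $M$ and has $m$ as an endpoint.

REMARK. Under (1.1), as $m\to M$,

$$b-H(m)\sim rK|m-M|^\alpha,\qquad r=\min_{s\ge0}\frac{1+s^{\alpha+1}}{(\alpha+1)(1+s)}>0.\tag{2.3}$$

Indeed, for $m=M+t>M$, the left side is the least average of $b-f$ over $[M-st,m]$, $s\ge0$. For small $t$ we may ignore $s>2$, because $b-f$ is no smaller to the left of $M-2t$ than on $[M-2t,m]$. For $s\le2$, (1.1) applies uniformly.

We realize the sample as follows. Take a Poisson process with intensity $f(x)\,dx\,dv$ on $\mathbb R\times(0,\infty)$, and list the first coordinates in increasing order of the second. Let $N_v$ be the counting measure of those first coordinates whose second coordinate is at most $v$. If $\theta_n\to0$ and $n^{1/2}\theta_n\to\infty$, then

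$$N_{n(1-\theta_n)}\le nP_n\le N_{n(1+\theta_n)}\tag{2.4}$$

with probability tending to one. If $\theta_n=n^{-1/2}\log n$, then almost surely (2.4) holds for all large $n$.

**3. Points of increase of a Poisson process.** Let $A\ge0$, and let $N$ be a counting measure.

DEFINITION 3.1. A point $t$ of an interval $J$ is *free in $J$ at slope $c$* if $N(I)\le c\lambda(I)+A$ whenever $t\in I\subset J$. If no slope is named, $c=1$.

Deleting points of $N$ preserves freeness. Stretching the line by the factor $c$ changes slope $c$ into slope one.

LEMMA 3.1. *Let $N$ be Poisson with intensity at most $\nu$, let $J$ be a compact interval, and let $\theta>0$. The supremum of $|N(I)-EN(I)|/\lambda(I)$, over all $I$ meeting $J$ with $\lambda(I)\ge\theta\lambda(J)$, has second moment at most $C_\theta\nu/\lambda(J)$.*

PROOF. Put the origin in $J$, let $l=\lambda(J)$, and let $W(t)$ be the centered count between $0$ and $t$. Doob's inequality gives $E\sup_{|t|\le2^kl}W(t)^2\le8\nu2^kl$. Summing over dyadic ranges,

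$$E\sup_tW(t)^2/(l+|t|)^2\le64\nu/l.$$

Both endpoints $t$ of $I$ satisfy $l+|t|\le(1+2/\theta)\lambda(I)$, and the result follows.

THEOREM 3.1. *Let $N$ be Poisson with rate $1-\epsilon$. Let $\epsilon>0$ and $A\ge0$ vary so that*

$$\kappa=-\log[\epsilon(1+A)]\to\infty,$$

*and put $L=\kappa/(2\epsilon^2)$. Let $J'\subset J$ be compact intervals with $\lambda(J')/L\to\xi>0$ and $\lambda(J)=O(L)$. Then*

$$\Pr[\text{no point of }J'\text{ is free in }J]\to e^{-\xi}.$$

PROOF. We first consider freeness in $[0,\infty)$. Put

$$X(t)=t-N(0,t],\qquad S(t)=\sup_{s\le t}X(s),\qquad T_x=\inf\{t:X(t)>x\}.$$

Since $X$ has no upward jumps and tends to infinity, $X(T_x)=S(T_x)=x$. A point $t$ is free exactly when $\inf_{s\ge t}X(s)\ge S(t)-A$. Let

$$Z=\{x\ge0:\inf_{s\ge T_x}X(s)\ge x-A\}.$$

If $x\in Z$, then $T_x$ is free. If $t$ is free, then $S(t)\in Z$, because $T_{S(t)}\ge t$. Thus $Z$ is the image of the free points under $S$.

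While at its maximum, $X$ climbs at unit speed until a jump starts an excursion below the maximum. The levels $x_i$ of these excursions form a Poisson process of rate $1-\epsilon$, and their depths $h_i$ are independent, identically distributed marks. The set $Z$ consists of the nonnegative levels not covered by the intervals $(x_i-h_i+A,x_i)$, an interval being empty if $h_i\le A$. Extend the marked process to the whole line. The uncovered set is then a stationary closed set, which we still call $Z$.

Let $Q(x)=\Pr[\inf X\ge-x]$, and let $\gamma>0$ solve $(1-\epsilon)(e^\gamma-1)=\gamma$. Then $\gamma\sim2\epsilon$ and $e^{-\gamma X}$ is a martingale. Stop it when $X$ first passes below $-x$. The undershoot is at most one, so

$$e^{-\gamma(x+1)}\le1-Q(x)\le e^{-\gamma x}.\tag{3.1}$$

Also $Q(0)\ge e^{-1}Q(1)\ge e^{-1}(1-e^{-\gamma})$, as is seen by forbidding jumps in $[0,1]$.

Now $\Pr[0\in Z]=Q(A)>0$, so only finitely many covering intervals meet any bounded set. Let $p(x)$ be the probability that no interval with $0<x_i\le x$ covers $0$. This is the probability that $X\ge-A$ on $[0,T_x]$. The strong Markov property therefore gives $Q(A)=p(x)Q(A+x)$.

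Let $\tau=\inf\{x\ge0:-x\in Z\}$. This is a stopping time when the marked process is read from right to left. No interval with $x_i>-\tau$ reaches below $-\tau$. Almost surely no $x_i$ equals $-\tau$, since $-\tau$ is zero or a left endpoint. Consequently

$$Q(A)=\Pr[-x\in Z]=E[p(x-\tau);\ \tau\le x].$$

Writing $q=1/Q-1$ and taking Laplace transforms, we find

$$Ee^{-\mu\tau}=\Big[1+\mu\int_0^\infty e^{-\mu x}q(A+x)\,dx\Big]^{-1}.\tag{3.2}$$

By (3.1), $(e^{\gamma(x+1)}-1)^{-1}\le q(x)\le(e^{\gamma x}-1)^{-1}$. The bound on $Q(0)$ gives $q=O(1/\gamma)$ uniformly, which we use on the first unit of the range of integration. Thus

$$\int_0^\infty q(A+x)\,dx=\int_{A+1}^\infty\frac{dx}{e^{\gamma x}-1}+O(1/\gamma)=\frac{\kappa+O(1)}{\gamma}.$$

Also $\int_0^\infty xq(A+x)\,dx=O(\gamma^{-2})$. Take $\mu=s\gamma/\kappa$ in (3.2) and use $0\le1-e^{-\mu x}\le\mu x$. The right side tends to $1/(1+s)$, so $\gamma\tau/\kappa$ is asymptotically standard exponential.

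By Doob's inequality, for each fixed $t\ge0$,

$$S(tL)=\epsilon tL+O_P(L^{1/2})=(t+o_P(1))\kappa/\gamma.$$

Stationarity of $Z$ now shows that, for $0\le s<t$,

$$\Pr[\text{no point of }[sL,tL]\text{ is free in }[0,\infty)]\to e^{-(t-s)}.\tag{3.3}$$

Finally, let $J$ start at $0$, and pass to a subsequence on which the endpoints of $J/L$ and $J'/L$ converge. Fix $\theta>0$. Since $L^{-1/2}=o(\epsilon)$, Lemma 3.1 shows that, with probability tending to one, $N(I)\le\lambda(I)$ for every $I$ of length at least $\theta L$ that meets $J$. On this event, freeness in $J$ and in $[0,\infty)$ agree at all points at least $\theta L$ from the right end of $J$. By (3.3), the theorem holds when $J'$ consists of such points.

Applying this case to the reflected process, we see that for small $\theta$ the last $\theta L$ of $J$ contains a point free in $J$ with limiting probability $1-e^{-\theta}$. Letting $\theta\to0$ finishes the proof.

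**4. Location and height of the peak.** Let $d_n>0$ be bounded and let $a_n\ge0$. Put

$$\ell_n=\log\frac{nbd_n}{(1+na_n)^2},\qquad\epsilon_n=\Big(\frac{\ell_n}{4nbd_n}\Big)^{1/2},\qquad m_n(u)=M+d_nu.$$

THEOREM 4.1. *Let $f$ be bounded and unimodal at $M$, and suppose $\ell_n\to\infty$. Let $U$ be a finite union of disjoint compact intervals on which, uniformly,*

$$\frac{b-f(m_n(u))}{b\epsilon_n}\to\varphi(u),\qquad\frac{b-H(m_n(u))}{b\epsilon_n}\to\psi(u),\qquad z_n(u)\to z(u).$$

*Here the $z_n$ are nonrandom, the limits $\varphi,\psi,z$ are continuous, and $\lambda[z+\psi=0]=0$. Then*

$$\Pr\big[H_n(m_n(u);a_n)>b(1+\epsilon_nz_n(u))\text{ for all }u\in U\big]\to\exp\Big\{-\int_{[z+\psi>0]}(z+\varphi)^2\,d\lambda\Big\}.\tag{4.1}$$

PROOF. Put $A=na_n$ and $c_n(u)=nb(1+\epsilon_nz_n(u))$. Since $n\epsilon_n^2\to\infty$, we may take $\theta_n=o(\epsilon_n)$ in (2.4). By monotonicity it suffices to replace $nP_n$ by $N=N_v$, where $v=n(1+o(\epsilon_n))$. Call $u$ *low* if $m_n(u)$ is free in $\mathbb R$ at slope $c_n(u)$. We want the probability that no $u\in U$ is low.

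Both $(n/d_n)^{1/2}$ and $A/d_n$ are $o(n\epsilon_n)$. For fixed $\theta>0$, Lemma 3.1 therefore gives

$$\frac{N(I)-A}{n\lambda(I)}=\frac{P(I)}{\lambda(I)}+o_P(\epsilon_n),\tag{4.2}$$

uniformly over all $I$ meeting $m_n(U)$ with $\lambda(I)\ge\theta d_n$.

Next fix $g>0$ and compact intervals $B'\subset B$, and let $c\sim nb$. With $\epsilon=g\epsilon_n$, the quantities in Theorem 3.1 satisfy $\kappa\sim\ell_n/2$ and $L\sim nbd_n/g^2$. Thus, for a homogeneous Poisson process of rate $c(1-g\epsilon_n)$,

$$\Pr[\text{no point of }m_n(B')\text{ is free in }m_n(B)\text{ at slope }c]\to e^{-g^2\lambda(B')}.\tag{4.3}$$

Divide $U$ into finitely many closed blocks $B$ of length at most $\eta<1/2$. Call a block *positive* if $z+\psi>0$ throughout it. Call it *negative* if $z+\psi<0$ throughout it and $0\notin B$. The remaining blocks meet the compact null set $\{0\}\cup[z+\psi=0]$, so their total length tends to zero with $\eta$.

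For $u$ in a negative block, an interval attaining $H(m_n(u))$ can be chosen with length at least $|u|d_n$. Applying (4.2) to these intervals shows that, with probability tending to one, no negative block contains a low point.

For any other block, put $c=\sup_Bc_n$ and $g_B=(\max_Bz+\max_B\varphi)^++\eta$. For large $n$ the intensity of $N$ on $m_n(B)$ is at least $c(1-g_B\epsilon_n)$. Thin $N$ to this rate. If $u\in B$ is low, then $m_n(u)$ is free in $m_n(B)$ at slope $c$ for the thinned process. By (4.3) and independence of the blocks,

$$\liminf\Pr[\text{no low point}]\ge\exp\Big\{-\sum_{B\text{ not negative}}g_B^2\lambda(B)\Big\}.$$

For the opposite bound, consider the positive blocks with $g'_B=\min_Bz+\min_B\varphi-\eta>0$, and put $c=\inf_Bc_n$. For large $n$ we can add points to $N$ on $m_n(B)$ to obtain the constant rate $c(1-g'_B\epsilon_n)$. Let $B'$ be the central part of $B$ with length $(1-2\eta)\lambda(B)$.

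Suppose $u\in B'$ and $m_n(u)$ is free in $m_n(B)$ at slope $c$ for the enlarged process. Then the inequality defining a low point holds for intervals inside $m_n(B)$. Any other interval containing $m_n(u)$ has length at least $\eta\lambda(B)d_n$ and satisfies $P(I)/\lambda(I)\le H(m_n(u))$. Since $\min_B(z+\psi)>0$, (4.2) shows that all such $u$ are low, except on an event of vanishing probability. Hence

$$\limsup\Pr[\text{no low point}]\le\exp\Big\{-(1-2\eta)\sum_{B\text{ positive}}[(g'_B)^+]^2\lambda(B)\Big\}.$$

Because $f\le H$, we have $\varphi\ge\psi$. Both sums therefore tend to the integral in (4.1) as $\eta\to0$, and the theorem is proved.

The right side of (4.1) is the probability that a certain Poisson process in the $(u,z)$ plane has no point on or below the graph of $z(u)$. This process has intensity $2(z+\varphi(u))$ above the curve $z=-\psi(u)$, and mass $(\varphi-\psi)^2du$ on it. The curve is the rescaled height of Wegman's plateau.

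The choices $a_n=0$ and $a_n=2/n$ give asymptotically equal $\epsilon_n$. By (2.2), the theorem with $a_n=0$ therefore applies to $H_n(m)$ itself. We begin with the simplest case.

COROLLARY 4.1. *If $f$ is uniform on $[0,1]$, then for $t>0$,*

$$\Pr\big[\inf_mH_n(m)>1+t(n^{-1}\log n)^{1/2}\big]\to e^{-4t^2}.$$

PROOF. Take $M=1/2$, $d_n=1$, $\varphi=\psi=0$ and $z=2t$. The range $(y_1,y_n)$ lies in $[0,1]$ and eventually contains $[\eta,1-\eta]$. Apply the theorem to these two intervals and let $\eta\to0$.

Under (1.1), define

$$e_n=n^{-1/(2\alpha+1)},\qquad\delta_n=\Big(\frac{\alpha b\log n}{(4\alpha+2)K^2n}\Big)^{1/(2\alpha+1)}.$$

COROLLARY 4.2. *Let the unimodal density $f$ satisfy* (1.1), *and let $t>0$.*

(i) *If $nd_n\to\infty$ and $d_n=o(\delta_n)$, then*

$$\Pr\Big[\inf_{|m-M|\le d_n}H_n(m)>b+t\Big(\frac{b\log(nd_n)}{8nd_n}\Big)^{1/2}\Big]\to e^{-t^2}.$$

(ii) *If $h_n=o(\delta_n^\alpha)$ and $D_n=\inf\{|m-M|:H_n(m)\le b+h_n\}$, then*

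$$\Pr[D_n>t\delta_n]\to\exp\{-2t^{2\alpha+1}/(2\alpha+1)\}.$$

PROOF. For (ii), take $d_n=\delta_n$, so that $b\epsilon_n\sim K\delta_n^\alpha$. By (1.1) and (2.3), $\varphi(u)=|u|^\alpha$ and $\psi(u)=r|u|^\alpha$. Use $z=0$ and $U=[-t,t]$.

For (i), the function $nd^{2\alpha+1}/\log(nbd)$ increases in $d$ once $nbd\ge e$. At $d=\eta\delta_n$ it converges to a constant times $\eta^{2\alpha+1}$. Hence $d_n^\alpha=o(\epsilon_n)$, and $\varphi=\psi=0$ on every compact set. Use $z=t/\sqrt2$ and $U=[-1,1]$.

We say that $Y_n$ is *at least of order* $r_n$ if $\lim_{\eta\downarrow0}\limsup_n\Pr[Y_n\le\eta r_n]=0$.

COROLLARY 4.3. *Let the unimodal density $f$ satisfy* (1.1). *Let $M_n$ be any random sequence of modes, possibly depending on $f$.*

(i) *If $M_n-M=O_P(e_n)$, then $H_n(M_n)-b$ is at least of order $e_n^\alpha(\log n)^{1/2}$.*

(ii) *If $H_n(M_n)-b=O_P(e_n^\alpha)$, then $|M_n-M|$ is at least of order $\delta_n$.*

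*Given $\alpha$ and preliminary estimates with $\tilde M-M=O_P(e_n)$ and $\tilde b-b=O_P(e_n^\alpha)$, each of these two pairs of orders is attained by a statistic $M_n$.*

PROOF. For the lower bounds, apply Corollary 4.2 with $d_n=Ce_n$ and $h_n=Ce_n^\alpha$, where $C$ is arbitrarily large.

To attain (i), minimize $H_n(\cdot\,;0)$ over $[\tilde M-e_n,\tilde M+e_n]$. This interval contains $[M+je_n,M+(j+1)e_n]$ for some integer $j=O_P(1)$. For each fixed $j$, Theorem 4.1 applies with $U=[j,j+1]$ and $\varphi=\psi=0$.

To attain (ii), take a solution of $H_n(m;0)=\tilde b$ in $(y_1,y_n)$ nearest to $\tilde M$, or any point if there is none. By Corollary 4.2 with $h_n=-Ce_n^\alpha$, the function $H_n(\cdot\,;0)$ falls below $\tilde b$ within $O_P(\delta_n)$ of $M$. It is infinite at the observation nearest to $M$. Continuity gives a solution between these two points.

The highest cell of a histogram with cell width $e_n$ supplies such preliminary estimates when $f$ has compact support. The rate for its location is proved in [1]. The rate for its height follows, because it is one of $O_P(1)$ cells near $M$, each of height $b+O_P(e_n^\alpha)$. Thus the logarithms are a cost of the plug-in construction.

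REMARK. The continuous modifications in Wegman's Theorem 4.2 keep the mode and the height, so Corollary 4.3 covers them too. More generally, let $g_n$ be any estimate with mode $M_n$ such that

$$\int_Ig_n\,d\lambda\ge P_n(I)-a_n\quad\text{for all }I\ni M_n,$$

where $a_n=o(e_n^{\alpha+1})$ is nonrandom. This relaxes the inequality that defines Brunk's conditional expectation. We have $\sup g_n\ge H_n(M_n;a_n)$, and $d_n=Ce_n$ gives $\ell_n\to\infty$ and $e_n^\alpha=o(\epsilon_n)$. By Theorem 4.1, under (1.1) we cannot have both $M_n-M=O_P(e_n)$ and $\sup g_n-b=O_P(e_n^\alpha)$.

**5. Uniform convergence.** We now remove the exceptional interval. Put

$$R_n=\inf_m\sup_x|\hat f_{n,m}(x)-f(x)|,\qquad w_n=(n^{-1}\log n\,\log\log n)^{1/(2\alpha+1)}.$$

The uniform distance from $\hat f_{n,m}$ to a bounded continuous function varies continuously with $m$ between observations. Such infima may therefore be taken over the rationals and the observations, and are measurable.

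Let $\omega$ be the modulus of continuity of $f$, and let

$$\Delta_n(w)=\frac2{nw}+\sup_{\lambda(I)\ge w}\frac{|P_n(I)-P(I)|}{\lambda(I)}.$$

Apply Bernstein's inequality and the Borel–Cantelli lemma to intervals whose endpoints are quantiles of orders $j/n$. Almost surely, for all large $n$ and all $I$,

$$|P_n(I)-P(I)|\le C\{(P(I)n^{-1}\log n)^{1/2}+n^{-1}\log n\}.$$

Since $P(I)\le b\lambda(I)$, it follows that

$$\Delta_n(w)\le C'\Big(\frac{\log n}{nw}\Big)^{1/2}\quad\text{for all }w\ge n^{-1}\log n.\tag{5.1}$$

LEMMA 5.1. *Let $f$ be continuous and unimodal at $M$, and let $w>0$.*

(i) *If $|m-M|\le w$, then for all $x$,*

$$|\hat f_{n,m}(x)-f(x)|\le\omega(2w)+\Delta_n(w)+(H_n(m)-b)^+.$$

*The last term may be omitted when $|x-M|\ge2w$.*

(ii) *If $|m-M|\ge w$, then $\hat f_{n,m}(M)\le\max H(M\pm w)+\Delta_n(w)$.*

PROOF. For (i) it suffices to treat $x>m$. On $[m,x+w]$ we have $f\ge\min\{f(m),f(x+w)\}\ge f(x)-\omega(w)$. Taking $t=x+w$ in (2.1) gives the lower bound. If $x\ge M+2w$, taking $s=x-w$ gives $\hat f_{n,m}(x)\le f(x-w)+\Delta_n(w)$. Otherwise $f(x)\ge b-\omega(2w)$, and we use $\hat f_{n,m}\le H_n(m)$.

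For (ii), suppose by symmetry that $m\le M-w$, and take $x=M$, $s=M-w$ in (2.1).

An almost sure upper bound needs a free point at every large sample size. The next lemma supplies one that survives many further observations.

LEMMA 5.2. *Let $\kappa=\log(1/\epsilon)$, $L=\kappa/(2\epsilon^2)$ and $\zeta=\kappa^{-4}$. Let $N^\sigma$ count the first coordinates of the points of a unit planar Poisson process whose second coordinate lies in $(0,1-\epsilon+\sigma]$. There is $p_0>0$ such that, for all small $\epsilon$, with probability at least $p_0$ some $t\in[L,2L]$ satisfies*

$$N^\sigma(I)\le(1+\epsilon+\sigma)\lambda(I)\quad\text{for all }I\ni t\text{ and all }\sigma\in[0,\zeta].\tag{5.2}$$

PROOF. Call $t$ *stable on the right* if, for all $s>0$ and $\sigma\in[0,\zeta]$,

$$N^0(t,t+s]\le s\quad\text{and}\quad N^\sigma(t,t+s]\le(1+\epsilon+\sigma)s.$$

We first show that $0$ has this property with probability at least $\epsilon/4$.

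Define $X$, $Q$ and $\gamma$ from $N^0$ as in Section 3. The ballot theorem [12] states that, given $X(s)$, the probability that $X\ge0$ on $[0,s]$ is $X(s)^+/s$. Hence

$$\Pr[X\ge0\text{ on }[0,s]]\le\epsilon+s^{-1/2},\qquad Q(0)=\epsilon.\tag{5.3}$$

Let $\beta=\kappa^{-5/4}$, and let $j_1$ be the largest integer with $2^{j_1}\le\epsilon^{-2}$. For $12\le j\le j_1$, consider the event that $X\ge0$ everywhere but $X(s)\le\beta2^{j/2}$ for some $s\ge2^j$. Stop at the first such $s$. By (5.3) and (3.1), the event has probability at most

$$2\cdot2^{-j/2}Q(\beta2^{j/2})\le2\gamma(\beta+2^{-j/2}).$$

Since $j_1\beta\to0$ and $\gamma\sim2\epsilon$, these bounds sum to less than $\epsilon/2$ for small $\epsilon$. So with probability at least $\epsilon/2$,

$$X\ge0\text{ everywhere},\qquad X>\beta2^{j/2}\text{ on }[2^j,2^{j+1}]\text{ for }12\le j\le j_1.\tag{5.4}$$

The process $V(\sigma,s)=(N^\sigma-N^0)(0,s]-\sigma s$ is independent of $X$. Two applications of Doob's inequality give $E\sup_{\sigma\le\zeta,\,s\le t}V^2\le16\zeta t$. We require that, for all $\sigma\le\zeta$:

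1. $V\le0$ for $s\le2^{12}$;
2. $V\le\beta2^{j/2}$ for $s\in[2^j,2^{j+1}]$, when $12\le j\le j_1$;
3. $V\le\epsilon2^j$ for $s\in[2^j,2^{j+1}]$, when $j>j_1$.

The first holds if no point is added in $(0,2^{12}]$. Applying Chebyshev's inequality to the others, the total probability of failure is at most

$$2^{12}\zeta+32j_1\zeta/\beta^2+64\zeta=O(\kappa^{-1/2}).$$

Together with (5.4), the three requirements give $V(\sigma,s)\le X(s)+\epsilon s$, and hence stability on the right. This proves the bound $\epsilon/4$.

Define stability on the left by reflection. Let $Y$ be the measure of the set of points of $[L,2L]$ that are stable on both sides. Almost every such point satisfies (5.2). By independence of the two sides, $EY\ge L\epsilon^2/16=\kappa/32$.

For $s<t$, split the line at $s$, $(s+t)/2$ and $t$. By independence and (5.3), the probability that both $s$ and $t$ are stable on both sides is at most $\epsilon^2\min\{1,2\epsilon^2+4/(t-s)\}$. Thus

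$$EY^2\le2L\epsilon^2(1+2\epsilon^2L+4\log L)=O(\kappa^2).$$

The lemma follows from $\Pr[Y>0]\ge(EY)^2/EY^2$.

THEOREM 5.1. *Let $0<\alpha\le1$. Let $f$ be unimodal, satisfy* (1.1), *and be Hölder continuous of order $\alpha$ on the line. There is a constant $C_f$, with $0<C_f<\infty$, such that with probability one*

$$\limsup_{n\to\infty}R_n/w_n^\alpha=C_f.$$

PROOF. By the Hewitt–Savage law, the upper limit is almost surely a constant in $[0,\infty]$. We use (2.4) with $\theta_n=n^{-1/2}\log n$, which is $o(w_n^\alpha)$.

*The constant is positive.* At stage $k$ let $n=k^k$ and $w=w_n$, and put

$$c=n(b+w^\alpha),\qquad\epsilon=(2K+2)w^\alpha/b,\qquad A=2.$$

For large $k$, the process $N=N_{n(1-\theta_n)}$ has intensity at least $c(1-\epsilon)$ on $[M-w,M+w]$. Let $L$ be as in Theorem 3.1. Then $L/c$ has exact order $w/\log k$. By thinning and Theorem 3.1, with probability at least $e^{-2}$ a given block of length $L/c$ in this interval contains no point free in the block at slope $c$.

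Cover $[M-\eta w,M+\eta w]$ by adjacent blocks of this length, one of them centered at $M$. If the constant $\eta>0$ is small enough, at most $\frac12\log k$ other blocks are needed. Let $E_k$ be the event that none of these other blocks has a free point, and let $E'_k$ be the same event for the central block. Then

$$\Pr E_k\ge1/k,\qquad\Pr E'_k\ge e^{-2}.$$

From one stage to the next, $w$ is multiplied by $O(k^{-1/(2\alpha+1)})$. For large $k$, all later blocks therefore lie inside the central block of stage $k$. Discarding the first few stages, the $E_k$ are independent, and $E'_k$ is independent of $(E_j)_{j\le k}$.

By the Borel–Cantelli lemma, infinitely many $E_k$ occur. For any $k_0$, consider the first $k\ge k_0$ at which $E_k$ occurs. At that index $E'_k$ also occurs with probability at least $e^{-2}$. Hence $E_k\cap E'_k$ occurs infinitely often with probability at least $e^{-2}$.

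At such a stage, if it is late enough, (2.2) and (2.4) give $H_n(m)>b+w^\alpha$ for every $m$ with $|m-M|\le\eta w$. For every other $m$, Lemma 5.1(ii), (2.3) and (5.1) give

$$f(M)-\hat f_{n,m}(M)\ge(rK\eta^\alpha-o(1))w^\alpha.$$

Thus $C_f\ge\min\{1,rK\eta^\alpha\}>0$.

*The constant is finite.* Add points to the planar process of Section 2 so that its intensity becomes $b\,dx\,dv$. Let $N'_v\ge N_v$ be the corresponding counting measures. For a large constant $D$, put

$$v_k=\exp(k^{1/5}),\qquad w=w_{v_k},\qquad\epsilon=Dw^\alpha,\qquad c=bv_k/(1-\epsilon),$$

and take $L,\zeta$ from Lemma 5.2. For large $k$ we have $v_{k+1}/v_k-1\le(\log v_k)^{-4}\le\zeta$. After the line is stretched by $c$, the processes $N'_v$ with $v_k\le v\le v_{k+1}$ are therefore among the $N^\sigma$ of that lemma.

It follows that a block of length $3L/c$ has, with probability at least $p_0$, a point $m$ in its middle third such that

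$$N'_v(I)\le bv(1+3\epsilon)\lambda(I)\tag{5.5}$$

for all $v\in[v_k,v_{k+1}]$ and all $I\ni m$ inside the block. These events are independent for disjoint blocks.

For large $k$, the interval $[M-w,M+w]$ holds at least $c_1D^2\log k$ disjoint blocks, where $c_1>0$ does not depend on $D$. Choose $D$ so that the probability of failure in all of them is at most $k^{-2}$. Almost surely, such a point $m$ then exists for every large $k$.

Given a large $n$, choose $k$ with $n(1+\theta_n)\in[v_k,v_{k+1}]$, so that $w\sim w_n$, and take this $m$. For $I\ni m$ inside its block, (2.4) and (5.5) give $P_n(I)/\lambda(I)\le b+O(w^\alpha)$. Any other $I\ni m$ has length at least $L/c$, and by (5.1),

$$P_n(I)/\lambda(I)\le b+\Delta_n(L/c)=b+O\big((L^{-1}\log n)^{1/2}\big)=b+O(w^\alpha).$$

Hence $H_n(m)\le b+O(w_n^\alpha)$. Lemma 5.1(i) and (5.1) now give $R_n=O(w_n^\alpha)$, which proves the theorem.

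We have not determined the value of $C_f$. It can nevertheless be attained without knowledge of $f$.

COROLLARY 5.1. *Under the conditions of Theorem* 5.1, *the following hold with probability one.*

(i) *For every sequence $M_n$,*

$$\limsup_n\,(n/\log n)^{\alpha/(2\alpha+1)}\sup_x|\hat f_{n,M_n}(x)-f(x)|=\infty.$$

(ii) *If $M_n-M=O(\delta_n)$, this upper limit becomes finite when a suitable interval of length $O(\delta_n)$ about $M$ is omitted.*

(iii) *There is a choice of $M_n$, depending only on the sample and $\alpha$, for which*

$$\limsup_n\,w_n^{-\alpha}\sup_x|\hat f_{n,M_n}(x)-f(x)|=C_f.$$

PROOF. Part (i) follows from $C_f>0$. Part (ii) follows from Lemma 5.1(i) and (5.1).

For (iii), let $\tilde f_n$ be the triangular kernel estimate with bandwidth $(n^{-1}\log n)^{1/(2\alpha+1)}$. It is an average of ratios $P_n(I)/\lambda(I)$ over intervals of that length, so by (5.1) its uniform error is $o(w_n^\alpha)$. Choose $M_n$ to minimize $\sup|\hat f_{n,m}-\tilde f_n|$ to within $1/n$. By the triangle inequality, the uniform error of $\hat f_{n,M_n}$ is $R_n+o(w_n^\alpha)$.

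For the Laplace and triangular densities, in particular, the best almost sure rate without an exceptional interval is $(n^{-1}\log n\,\log\log n)^{1/3}$.
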